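\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\la{\lambda}
\def\al{\alpha}
\def\ga{\gamma}
\def\cD{{\mathcal D}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\one{{\mathbf 1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{On weak greedy algorithms for almost orthonormal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an orthonormal basis, the Weak Greedy Algorithm converges on the generalized octahedron if and only if $\sum t_k=\infty$, and with a scalar weakness parameter $t$ it has the rate $m^{-1/2}$. We find what remains of these facts under an arbitrarily small perturbation of the basis. First, we construct a basis with Gram matrix arbitrarily close to the identity whose convergence criterion is that of the class of all dictionaries. Second, we show that the criterion $\sum t_k^2=\infty$ for convergence on the whole space is stable precisely under perturbations from the Matsaev ideal. Third, for each $t$ we find the exact exponent of the rate of convergence in the limit of small perturbations. It equals $1/2$ if and only if $t\ge1/2$.
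\end{abstract}

\section{Introduction}
\label{In}

Let us first describe the question informally. Spivak and Temlyakov \cite[Problem 1]{ST} ask which weakness sequences make a weak greedy algorithm converge on the generalized octahedron of an individual dictionary. They answer this for an orthonormal basis, and the answer is very far from the one for the class of all dictionaries. One might attribute the difference to redundancy or to almost parallel elements of a dictionary. We show that neither is needed: the worst possible behavior occurs for a basis that is as close to an orthonormal one as we wish. We also find how small a perturbation must be to exclude this effect, and by how much the effect slows the algorithm down.

Let $H$ be a separable infinite dimensional real Hilbert space. A dictionary $\cD$ is a set of unit vectors with dense span. Its generalized octahedron $A_1(\cD)$ is the closed convex hull of $\{\pm g:g\in\cD\}$. A weakness sequence is a sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$. If all $t_k$ equal $t$, we write $t$ for $\tau$.

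{\bf Weak Greedy Algorithm (WGA($\cD,\tau$)).} Set $f_0:=f$. For $m\ge1$ take any $\varphi_m\in\cD$ with
$$
|\<f_{m-1},\varphi_m\>|\ge t_m\sup_{g\in\cD}|\<f_{m-1},g\>|
$$
and set $f_m:=f_{m-1}-\<f_{m-1},\varphi_m\>\varphi_m$. The algorithm {\it converges on a set} if $\|f_m\|\to0$ for each $f$ from this set and each realization.

The two extreme cases are known.

\begin{Theorem}[{\cite{LT1,T2,N,ST}}]\label{T0}
{\rm (i)} For an orthonormal basis $\Psi$, the WGA($\Psi,\tau$) converges on $H$ if and only if $\sum t_k^2=\infty$, and on $A_1(\Psi)$ if and only if $\sum t_k=\infty$.

{\rm (ii)} The WGA($\cD,\tau$) converges on $H$ for all dictionaries $\cD$ if and only if
\be\label{crit}
\sum_{j=0}^\infty\Big(2^{-j}\sum_{k=2^j}^{2^{j+1}-1}t_k^2\Big)^{1/2}=\infty.
\ee
\end{Theorem}

For (i) see \cite[Sections 4 and 6]{ST}. Sufficiency of (\ref{crit}) is due to Livshits and Temlyakov \cite{LT1}. Novikov \cite{N} derived necessity from the criterion of Temlyakov \cite{T2}. For monotone $\tau$, condition (\ref{crit}) means that $\sum t_k/k=\infty$.

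{\bf Almost orthonormal bases.} In this paper a {\it basis} is a Riesz basis $\Psi=\{\psi_i\}$ of unit vectors. We write its Gram matrix as $G=I+E_\Psi$ and call $\Psi$ {\it $\e$-orthonormal} if the norm of $E_\Psi$ on $\ell_2$ is at most $\e$. Equivalently,
$$
(1-\e)\sum c_i^2\le\Big\|\sum c_i\psi_i\Big\|^2\le(1+\e)\sum c_i^2 .
$$

\begin{Theorem}\label{T1}
For every $\e>0$ there is an $\e$-orthonormal basis $\Psi$ such that, for every weakness sequence $\tau$, the WGA($\Psi,\tau$) converges on $A_1(\Psi)$ if and only if (\ref{crit}) holds.
\end{Theorem}

Thus $t_k=1/k$ is enough for an orthonormal basis, while $t_k=(1+\ln k)^{-2}$ is not enough for $\Psi$. The next theorem locates the transition in terms of the singular numbers $s_1(E_\Psi)\ge s_2(E_\Psi)\ge\dots$. The compact operators with
$$
\|E\|_\omega:=\sum_{k=1}^\infty\frac{s_k(E)}{k}<\infty
$$
form the Matsaev ideal (see \cite{GK}).

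\begin{Theorem}\label{T2}
{\rm (i)} Let $\Psi$ be a basis with $\|E_\Psi\|_\omega<\infty$. Then the WGA($\Psi,\tau$) converges on $H$ if and only if $\sum t_k^2=\infty$.

{\rm (ii)} Let $\delta_1\ge\delta_2\ge\dots>0$ and $\sum\delta_k/k=\infty$. Then there are a basis $\Psi$ with $s_k(E_\Psi)\le\delta_k$ for all $k$ and a sequence $\tau$ with $\sum t_k^2=\infty$ such that the WGA($\Psi,\tau$) does not converge on $A_1(\Psi)$.

{\rm (iii)} If $\delta_k=\e(1+\ln k)^{-\beta}$ with $\e>0$ and $0<\beta<1$, then such a basis exists for every $\tau$ that violates (\ref{crit}).
\end{Theorem}

We turn to a scalar parameter $t$. On $A_1(\cD)$ one has $\|f_m\|\le(tm)^{-1/2}$ for an orthonormal basis and $\|f_m\|\le(1+mt^2)^{-t/(4+2t)}$ for any dictionary \cite{T1}. For general dictionaries the exponent must be of order $t$ as $t\to0$ \cite{LT2}. For $t=1$ its exact value is $0.182\dots$ \cite{KS}. For $1\le p<2$ set
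$$
K_p:=\min_{k=1,2,\dots}\frac{k+1}{k^{p-1}},\qquad D_p(t):=\frac{2t^{p-1}(1-t)}{1-(1-t)^p}.
$$
For $0<t<1/2$ let $p(t)$ be the unique root $p\in(1,2)$ of the equation $D_p(t)=K_p$ (see Section \ref{R}). For $1/2\le t\le1$ let $p(t):=1$. Define
$$
\al(t):=\frac1{p(t)}-\frac12 .
$$

\begin{Theorem}\label{T3}
Let $0<t\le1$.

{\rm (i)} For each $\al<\al(t)$ there are $\e>0$ and $C$ such that, for every $\e$-orthonormal basis $\Psi$ and every $f\in A_1(\Psi)$, all realizations of the WGA($\Psi,t$) satisfy $\|f_m\|\le Cm^{-\al}$.

{\rm (ii)} For each $\al>\al(t)$ and each $\e>0$ there are an $\e$-orthonormal basis $\Psi$, an element $f\in A_1(\Psi)$, and a realization of the WGA($\Psi,t$) with $\inf_{m\ge1}m^\al\|f_m\|>0$.
\end{Theorem}

So the exponent $1/2$ is stable under small perturbations if and only if $t\ge1/2$. As $t\to0$ we have $\al(t)/t\to0.523\dots$, which is the same order as for the worst dictionary.

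Section \ref{A} contains two tools. Theorem \ref{T1} and parts (ii), (iii) of Theorem \ref{T2} are proved in Section \ref{Dv}, part (i) in Section \ref{C}, and Theorem \ref{T3} in Section \ref{R}.

{\bf Novelty.} For a basis, the WGA is the Gauss--Seidel relaxation for $G$ in a weakly greedy order. Our examples rest on the logarithmic growth of partial sums of the discrete Hilbert transform. This is the mechanism of Menshov's divergent orthogonal series and of the unboundedness of triangular truncation (see \cite{KP}). Oswald \cite{O} showed by Toeplitz examples that a logarithm of the dimension cannot be removed from the rate of cyclic relaxation. Obtaining divergence by slow rotation along an orthonormal sequence is also a known idea (see \cite{LT1,P,KM}). The new ingredients are a recursion that amplifies the logarithmic effect at an optimal cost in iterations (Lemma \ref{L2}), a rule for following the resulting rotations with an arbitrary weakness sequence, and the matching pair of a potential and an exact construction in Section \ref{R}.

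\section{Some auxiliary results}
\label{A}

We identify $f=\sum c_i\psi_i$ with $c\in\ell_2$. Then $\<f,\psi_i\>=(Gc)_i$ and $\|f\|^2=\|c\|_G^2:=\<Gc,c\>$, and $f\in A_1(\Psi)$ means that $\|c\|_1\le1$. The {\it iteration at $i$} replaces $c$ by $c-(Gc)_ie_i$, where $e_i$ is the $i$th unit vector. Afterwards $(Gc)_i=0$. It is admissible as the $n$th iteration if $|(Gc)_i|\ge t_n\|Gc\|_\infty$. We call it {\it greedy} if $|(Gc)_i|=\|Gc\|_\infty$.

Every symmetric matrix $E$ with zero diagonal and $\|E\|<1$ equals $E_\Psi$ for the basis $\psi_i=(I+E)^{1/2}e_i$. So we construct matrices, indexed by any convenient countable set. The initial vector will always have finite support, so that a multiple of it belongs to $A_1(\Psi)$.

Since $G_{ii}=1$, whenever $z'-z$ is a multiple of $e_i$ we have
\be\label{id}
\|z'\|_G^2-\|z\|_G^2=(Gz')_i^2-(Gz)_i^2 .
\ee

Let $\Z_L=\{1,\dots,L\}$ with addition modulo $L$. We write $\one_S$ for the indicator of a set $S$, and $\one:=\one_{\Z_L}$.

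\begin{Lemma}\label{L1}
Let $1\le k_1\le k_2\le L/4$ be integers, let $w_k>0$, and set $\Lambda:=\sum_{k=k_1}^{k_2}w_k/k$. There are a function $g$ on $\Z_L$ and a real antisymmetric $L\times L$ matrix $T$ such that $T\one=0$,
\be\label{T}
(T\one_{[1,k]})(l)=g(l-k)-g(l),\qquad 0\le k\le L,
\ee
and the following holds.

{\rm (a)} We have $g(0)=g(1)=1$, $\sum_lg(l)=0$, $|g|\le1/\cos(\pi k_2/L)\le2$, and
$$
\|g\|_*^2:=\frac1L\sum_lg(l)^2\le\Lambda^{-2}\sum_{k=k_1}^{k_2}(w_k/k)^2 .
$$

{\rm (b)} The nonzero singular numbers of $T$ form pairs, one for each $k\in[k_1,k_2]$. The $k$th pair is bounded by $5w_k/\Lambda$.

{\rm (c)} If $k_1=1$ and all $w_k=1$, then $g\ge-2/\Lambda$.
\end{Lemma}

\begin{proof}
Let $\Lambda':=\sum_k(w_k/k)\cos(\pi k/L)\ge\Lambda/\sqrt2$ and
$$
g(l):=\frac1{\Lambda'}\sum_{k=k_1}^{k_2}\frac{w_k}k\cos\frac{\pi k(2l-1)}L .
$$
Then (a) is clear, and (c) follows from Young's inequality $\sum_{k=1}^nk^{-1}\cos kx\ge-1$. Let $T$ be the convolution with the odd function
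$$
g(l)-g(l+1)=\frac2{\Lambda'}\sum_{k=k_1}^{k_2}\frac{w_k}k\sin\frac{\pi k}L\,\sin\frac{2\pi kl}L .
$$
Telescoping gives (\ref{T}) and $T\one=0$. The frequencies $\pm k$ give the singular number $w_kL\sin(\pi k/L)/(k\Lambda')\le\pi w_k/\Lambda'$, which proves (b).
\end{proof}

\section{Some results on divergence of the WGA($\Psi,\tau$)}
\label{Dv}

A {\it move} $y\to y'$ at $i$ is an arbitrary change of the $i$th coordinate. Its {\it cost} is $(Gy')_i^2$. A {\it path} is a finite sequence of consecutive moves, and its cost is the sum of their costs. If we make a move of $y$ and the iteration of $c$ at the same index, then by (\ref{id}) the quantity $\|c-y\|_G^2$ grows by at most the cost of the move. Hence the algorithm can follow a cheap path. In this section $C$ denotes constants that depend only on the integer $d$ below.

\subsection{A slow rotation}

\begin{Lemma}\label{L2}
Let $d\ge1$ and $A\ge2$ be integers, and let $g,T$ from Lemma \ref{L1} satisfy $\|g\|_*\le A^{-d}$ and $A\|T\|\le1$. There are a set $\Omega$ of cardinality $(2L)^d$, disjoint subsets $\Omega',\Omega''$ of cardinality $L^d$, and a symmetric matrix $F$ on $\R^\Omega$ with zero diagonal such that:

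{\rm (a)} $\|F\|\le A\|T\|$, $F\one_{\Omega'}=F\one_{\Omega''}=0$, and the entries of $F$ vanish on $\Omega'\times\Omega'$ and on $\Omega''\times\Omega''$;

{\rm (b)} there is a path from $\one_{\Omega'}$ to $\one_{\Omega''}$ that moves each coordinate at most $(2A)^d$ times and whose cost with respect to $I+F$ is at most $CL^dA^{-d}$;

{\rm (c)} each vector $y$ of the path satisfies $\|y\|_\infty+\|Fy\|_\infty\le C$, and its mean values over $\Omega'$ and $\Omega''$ lie in $[0,1]$ and have sum at least $1$.
\end{Lemma}

\begin{proof}
Let $\theta:=\pi/(2A)$. The {\it center} of a move $y\to y'$ at $\omega$ is the $\omega$th coordinate of $(I+F)(y+y')/2$. We take $\Omega=(\{\mathrm{Re},\mathrm{Im}\}\times\Z_L)^d$. By induction on $d$ we prove all the assertions, with the bound on the cost replaced by the following one: each move at $\omega$ has length at most $\theta^d$ and
\be\label{cen}
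|\text{center}|\le|g(l_1)|+\dots+|g(l_d)|,
\ee
where $l_1,\dots,l_d$ are the $\Z_L$-components of $\omega$. This suffices, because the cost is then at most $2(2A)^d(2L)^d(d^2\|g\|_*^2+\theta^{2d})\le CL^dA^{-d}$.

For $d=1$ identify $\R^\Omega$ with ${\mathbb C}^L$. Let $\Omega'$ and $\Omega''$ index the real and the imaginary parts, and let
\be\label{F1}
F_1:=\frac{\mathrm i}2\cot(\theta/2)\,T .
\ee
This operator is symmetric over $\R$ and satisfies (a), since $\frac12\cot(\theta/2)\le A$. Let $\zeta:=e^{\mathrm i\theta}$. The $a$th {\it sweep} changes the entries $k=1,\dots,L$ in turn from $\zeta^{a-1}$ to $\zeta^a$, the imaginary part first. Put $u:=\zeta^a-\zeta^{a-1}$ and $v:=(\zeta^a+\zeta^{a-1})/2$. Then $\frac{\mathrm i}2\cot(\theta/2)u=-v$. By (\ref{T}), the vector $z=\zeta^{a-1}\one+u\one_{[1,k]}$ satisfies
$$
(F_1z)(l)=-v\,(g(l-k)-g(l)).
$$
The diagonal of $T$ is zero, so $(F_1z)(k)=-v(1-g(k))$ throughout the change of the $k$th entry. The centers of the two moves are therefore the imaginary and the real part of $vg(k)$, and their lengths are at most $\theta$. Also $\|F_1z\|_\infty\le5$ during a sweep. The first $A$ sweeps lead from $\one$ to $\mathrm i\one$ and form the required path. The first $2A$ sweeps lead from $\one$ to $-\one$; we call this path the {\it half turn}.

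Suppose that $\Omega$, $F$ and the path have been built for $d$. On the real tensor product $\R^\Omega\otimes{\mathbb C}^L$ define
$$
\widetilde F:=F\otimes\Pi+I\otimes F_1,
$$
where $\Pi$ is the orthogonal projection onto the real line spanned by $\one$. The new distinguished sets are the supports of $\one_{\Omega'}\otimes\one$ and $\one_{\Omega''}\otimes\one$. Since $F_1\Pi=0$, we have $\|\widetilde F\|=\max(\|F\|,\|F_1\|)$. The rest of (a) and the vanishing of the diagonal are immediate.

Consider a move $y\to y'$ at $\omega$. Put $\bar y:=(y+y')/2$ and $h:=(y_\omega-y'_\omega)/2$. Replace this move by the path
$$
\tilde y=\bar y\otimes\one+h\,e_\omega\otimes z,
$$
where $z$ runs through the half turn. It leads from $y\otimes\one$ to $y'\otimes\one$. Write $\Pi z=\xi\one$, where $|\xi|\le1$. The vector $\bar y+h\xi e_\omega$ lies on the segment $[y,y']$, and
$$
(I\otimes\Pi)\tilde y=(\bar y+h\xi e_\omega)\otimes\one,\qquad
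\widetilde F\tilde y=F(\bar y+h\xi e_\omega)\otimes\one+h\,e_\omega\otimes F_1z .
$$
This gives (c). Since $F_{\omega\omega}=0$, the part of $(I+\widetilde F)\tilde y$ that lies over $\omega$ equals
$$
((I+F)\bar y)_\omega\one+h(I+F_1)z .
$$
As $|h|\le\theta^d\le1$, the new moves have length at most $\theta^{d+1}$ and satisfy (\ref{cen}). The number of moves per coordinate is multiplied by $2A$.
\end{proof}

\subsection{Joining the rotations}
\label{J}

Consider a countably infinite directed graph without loops and with finite degrees. Suppose that each edge $\ga$ carries a system from Lemma \ref{L2} with parameters $d,A_\ga,L_\ga$ and matrix $F_\ga$. Suppose also that each vertex $x$ carries an integer $M_x$ divisible by the product of the numbers $L_\ga^d$ over the edges that meet $x$. Take disjoint sets $I_x$ with $|I_x|=M_x$ and put $a_x:=M_x^{-1/2}\one_{I_x}$.

For an edge $\ga$ from $x$ to $x'$ we assign a {\it block} $B_\omega$ to each $\omega\in\Omega_\ga$. The blocks with $\omega\in\Omega'_\ga$ split $I_x$ into equal parts, and those with $\omega\in\Omega''_\ga$ split $I_{x'}$ into equal parts. The other blocks are new disjoint sets of cardinality $M_xL_\ga^{-d}$. By divisibility, we can make the different partitions of each $I_x$ independent with respect to the uniform measure. Define the isometry $V_\ga e_\omega:=|B_\omega|^{-1/2}\one_{B_\omega}$ and set
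$$
E_\ga:=V_\ga F_\ga V_\ga^*,\qquad E^0:=\sum_\ga E_\ga .
$$

If $\ga'\ne\ga$, then by independence the range of $V_{\ga'}^*V_\ga$ lies in the span of the indicators of $\Omega'_{\ga'}$ and $\Omega''_{\ga'}$. Thus $E_{\ga'}V_\ga=0$. Consequently $E^0V_\ga=V_\ga F_\ga$, and $E^0$ is the orthogonal sum of copies of the $F_\ga$ and a zero operator. By Lemma \ref{L2}(a), the entries of $E^0$ vanish on $B\times B$ for every block $B$.

Apply $L_\ga^{-d/2}V_\ga$ to the path of Lemma \ref{L2} and move the coordinates of each block one at a time. We obtain a path $\Gamma_\ga$ from $a_x$ to $a_{x'}$. The coordinates of a block do not interact. Hence, with respect to $I+E^0$,
\be\label{cost}
\text{cost}(\Gamma_\ga)\le CA_\ga^{-d}.
\ee
Each vector $y$ of $\Gamma_\ga$ vanishes on $I_{x''}$ for $x''\ne x,x'$ and satisfies
\be\label{mean}
\<y,a_x\>,\ \<y,a_{x'}\>\in[0,1],\qquad\<y,a_x+a_{x'}\>\ge1 .
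\ee

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Take $d=1$ and the graph with edges $j\to j+1$, $j\ge j_0$. Put $A_j:=2^j$ and $w_k:=\delta_{4k}$. Since $\sum w_k/k=\infty$, we can choose disjoint frequency ranges $[k_1,k_2]$ for the edges so that $\Lambda_j\ge50(1+\delta_1)A_j$. Then Lemma \ref{L2} applies. Choose suitable $L_j$ and $M_j\ge2^j$, and let $E:=E^0$. By (\ref{F1}) and Lemma \ref{L1}(b), $\|E\|\le1/10$, and each $k$ contributes at most four singular numbers, none larger than $\delta_{4k}$. Hence $s_n(E)\le\delta_n$ for all $n$.

Start from $c=y=a_{j_0}$. For each $j$ in turn, make one greedy iteration, and then let $y$ run through $\Gamma_j$ while $c$ is iterated at the same indices. Let $t_n=1$ for the greedy iterations and $t_n=0$ for the others. We have $Ga_j=a_j$. So by (\ref{id}) and (\ref{cost}), at all times
$$
\|c-y\|_G^2\le\sum_{j\ge j_0}(M_j^{-1}+C2^{-j})\le1/4
$$
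if $j_0$ is large. Since $\|a_j\|_G=1$, all residuals have norm at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{T1} and Theorem \ref{T2}(iii)}

Condition (\ref{crit}) is sufficient by Theorem \ref{T0}. To prove necessity, assume $\e\le1/10$, fix $\beta\in(0,1)$, and fix $d>4/(1-\beta)$.

{\bf The basis.} We will choose a small $\eta_0$ and then a large $j_0$. The vertices of the graph are the pairs $x=(j,M)$, where $j\ge j_0$ and $M=M_x$ is a power of two with $j^{-2}\le2^{-j}M\le\eta_0$. Edges go from $(j,M)$ to the vertices $(j+1,M')$ with $M'\in\{M,2M,4M\}$. All degrees are at most $6$. For an edge $\ga$ starting at $(j,M)$ put
$$
\eta_\ga:=2^{-j}M,\quad\la_\ga:=M^{-1/2},\quad A_\ga:=\lfloor c_0\eta_\ga^{-1/d}\rfloor,\quad L_\ga:=4^{\lceil\sqrt j\rceil},
$$
where $c_0=c_0(d)\le1$ is specified below. Use Lemma \ref{L1} with $w_k=1$, $k_1=L_\ga^{1/2}$, $k_2=L_\ga/4$. For small $\eta_0$ and large $j_0$ we have $2\le A_\ga\le j^{2/d}$, $\|g\|_*\le j^{-2}\le A_\ga^{-d}$, and
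\be\label{nF}
\|F_\ga\|\le A_\ga\|T\|\le Cj^{2/d-1/2}\le\e/2 .
\ee
The divisibility condition holds because $M\ge2^jj^{-2}$. So Subsection \ref{J} applies, and $\|E^0\|\le\e/2$.

The path $\Gamma_\ga$ has at most $CA_\ga^dM$ moves. We choose $c_0$ so that this number is at most $2^j/8$. Next, there is $Q=Q(d)\ge1$ such that
\be\label{amp}
\|(I+E^0)y\|_\infty\le Q\la_\ga\quad\text{for all vectors $y$ of $\Gamma_\ga$}.
\ee
When no block is partly moved, this follows from Lemma \ref{L2}(c). The blocks of $\ga$ and of the adjacent edges have cardinality of order $b:=ML_\ga^{-d}$, so the corresponding matrices have entries at most $C/b$. A partly moved block changes at most $Cb$ coordinates by at most $C\la_\ga$ each. This proves (\ref{amp}).

We now add {\it spare} indices. For each edge $\ga$ from $x=(j,M)$ to $x'$ and each number $\xi=2^{-r}\in[\eta_\ga,1/(120Q)]$, $r\in\Z$, take $2^j\eta_\ga^2\xi^{-2}$ new indices, said to be of level $\xi$. This number is an integer for large $j_0$. Let the vector $p_\ga$ equal $6Q\la_\ga\xi$ at the spare indices of $\ga$ of level $\xi$, and zero elsewhere. Then
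\be\label{p}
\|p_\ga\|_\infty\le\la_\ga/20,\qquad\|p_\ga\|_2^2\le C\eta_\ga\ln(1/\eta_\ga)\le C\eta_\ga^{1/2}.
\ee
Define
$$
Wc:=\sum_{\ga=(x,x')}\<c,a_x+a_{x'}\>p_\ga,\qquad E:=E^0+W+W^*,\qquad G:=I+E .
$$
The diagonal of $E$ is zero. Since $\|W\|\le C\eta_0^{1/4}$, we have $\|E\|\le\e$ for small $\eta_0$. The vectors of the paths vanish at the spare indices. Therefore (\ref{cost}) holds for $G$, and by (\ref{mean}) and (\ref{p}) so does (\ref{amp}). Note that $G$ does not depend on $\tau$.

{\bf The route.} Let $\tau$ violate (\ref{crit}). Then the numbers $b_j:=(2^{-j}\sum_{n\le2^j}t_n^2)^{1/2}$ are summable. Let $M_j$ be the least power of two that is not smaller than
$$
2^{j+1}\sum_{i\ge1}2^{-|i-j|/2}(b_i+i^{-2}),
$$
and let $\eta_j:=2^{-j}M_j$. Then $M_{j+1}/M_j\in\{1,2,4\}$, $\eta_j\ge j^{-2}$, $\sum\eta_j<\infty$, and
\be\label{tt}
\sum_{n\le2^j}t_n^2\le2^j\eta_j^2/4 .
\ee
For large $j_1$, the points $x_j:=(j,M_j)$, $j\ge j_1$, are vertices. Let $\ga_j$ be the edge from $x_j$ to $x_{j+1}$.

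{\bf The realization.} Start from $c=y=a_{x_{j_1}}$. During stage $j$ the vector $y$ runs through $\Gamma_{\ga_j}$. Write $\la:=M_j^{-1/2}$ and let $n$ be the number of the next iteration. We repeatedly apply the first applicable rule of the following list.

1) If $\|Gc\|_\infty>3Q\la$, make a greedy iteration.

2) If $t_n>1/(240Q)$, make a greedy iteration.

3) If $t_n>\eta_j$, make the iteration at an unused spare index of $\ga_j$ of the level $\xi$ with $\xi/2<t_n\le\xi$.

4) Otherwise make the next move of $y$, say at $i$. If $|(Gc)_i|\ge3Q\eta_j\la$, make the iteration at $i$. If not, leave $c$ and $n$ unchanged.

We show by induction on the applications of the rules that all iterations are admissible, that $n\le2^j$ during stage $j$, and that the sum of all increases of $\|c-y\|_G^2$ is at most $1/100$.

Only rule 3 needs a check of admissibility. Put $a:=a_{x_j}+a_{x_{j+1}}$. By the induction hypothesis and (\ref{mean}), $\<c,a\>\ge3/4$. Since $\|c\|_G\le1$ and $\|E\|\le1/10$, it follows that $\<Gc,a\>\ge1/2$. As $\|a\|_1\le3/\la$, we get $\|Gc\|_\infty\ge\la/6$. At an unused spare index $i$ of an edge $\ga_{j'}$ with $j'\ge j$, (\ref{p}) gives $|(Gc)_i|\le\la/10$. So greedy iterations never use these indices. By (\ref{tt}), there are enough spare indices of each level. At the chosen one,
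$$
(Gc)_i=6Q\la\xi\<c,a\>\ge3Q\la t_n\ge t_n\|Gc\|_\infty .
$$

Next apply (\ref{id}) to $z=c-y$ and use (\ref{amp}). Rule 1 decreases $\|z\|_G^2$ by at least $3Q^2\la^2$. Rules 2 and 3 increase it by at most $(Gy)_i^2\le Ct_n^2\la^2$. After rule 4 we have $|(Gc)_i|\le3Q\eta_j\la$, so the increase is at most $18Q^2\eta_j^2\la^2$ plus twice the cost of the move. Note that $2^j\eta_j^2\la^2=\eta_j$. By (\ref{cost}) and (\ref{tt}), the increases during stage $j$ add up to at most $C\eta_j$. We choose $j_1$ with $C\sum_{j\ge j_1}\eta_j\le1/100$.

Finally we count iterations, assuming as we may that $\eta_0\le1/(240Q)$. At most $2^{j-1}$ iterations precede stage $j$. The total decrease of $\|z\|_G^2$ cannot exceed the total increase, so rule 1 is applied fewer than $\la^{-2}\le2^j/8$ times in this stage. By (\ref{tt}), rules 2 and 3 are applied at most $2^j/4$ times. Rule 4 is applied at most $2^j/8$ times. The sum is less than $2^j$, which completes the induction.

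At the end of stage $j$ we have $\|c-a_{x_{j+1}}\|_G\le1/10$. In particular, each stage contains an iteration. Since $\|a_x\|_G=1$, all residuals have norm at least $9/10$. Theorem \ref{T1} is proved.

{\bf Singular numbers.} For Theorem \ref{T2}(iii), carry out the same construction on the graph formed by the edges $\ga_j$, $j\ge j_1$, alone. The rank of $\sum_{i<j}E_{\ga_i}$ is at most $\exp(C\sqrt j)$, and $2/d-1/2<-\beta/2$. So (\ref{nF}) shows that $\sup_ks_k(E^0)(1+\ln k)^\beta\to0$ as $j_1\to\infty$. By (\ref{p}), $\sum_ks_k(W)^4\le C\sum_{j\ge j_1}\eta_j$, and so $\sup_kk^{1/4}s_k(W)\to0$. It remains to use $s_{3k-2}(E)\le s_k(E^0)+2s_k(W)$ and to take $j_1$ large. \qed

\section{Convergence of the WGA($\Psi,\tau$) under the Matsaev condition}
\label{C}

We prove an inequality that holds for any order of iterations. Inequalities of this form for finitely many subspaces appear in \cite{Sa,KKM}.

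\begin{Theorem}\label{T4}
If $\Psi$ is a basis with $\|E_\Psi\|_\omega<\infty$, then for every $f\in H$ and every sequence of iterations
$$
\|f_m-f_n\|^2\le C(\Psi)\left(\|f_m\|^2-\|f_n\|^2\right),\qquad m<n .
$$
\end{Theorem}

We need a maximal inequality, obtained by the dyadic method of Menshov and Rademacher. Absolute values and maxima of vectors are taken coordinatewise.

\begin{Lemma}\label{L3}
Let $z_0,\dots,z_n\in\ell_2$ and $0=d_0\le\dots\le d_n\le1$ satisfy $\|z_j-z_k\|^2\le|d_j-d_k|$. Then for every operator $B$ on $\ell_2$
$$
\big\|\max_j|B(z_j-z_0)|\big\|\le C_0\|B\|_\omega,
$$
where $C_0$ is an absolute constant.
\end{Lemma}

\begin{proof}
Split $[0,1]$ into $2^l$ dyadic intervals. Let $\pi_l(j)$ be the least $k$ for which $d_k$ and $d_j$ lie in the same interval. Then $z_j-z_0=\sum_{l\ge1}(z_{\pi_l(j)}-z_{\pi_{l-1}(j)})$. For fixed $l$ the summand ranges over a set $S_l$ of at most $2^l$ vectors, each of norm at most $2^{(1-l)/2}$.

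Let $r:=\lceil2^{l/2}\rceil$. Write $B=B'+B''$, where $B'$ is the sum of the first $r-1$ terms of the Schmidt expansion. The Hilbert--Schmidt norm of $B'$ is at most $2^{l/4}s_1(B)$, and $\|B''\|=s_r(B)$. Therefore
$$
\big\|\max_{v\in S_l}|Bv|\big\|\le2^{l/4}s_1(B)\,2^{(1-l)/2}+\Big(\sum_{v\in S_l}\|B''v\|^2\Big)^{1/2}\le\sqrt2\,\big(2^{-l/4}s_1(B)+s_r(B)\big).
$$
Summation over $l$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $E:=E_\Psi$ and $\kappa:=\|G\|\,\|G^{-1}\|$. Let $P$ be the coordinate projection onto the indices $i>N$. We have $s_k(PE)\le\min(\|PE\|,s_k(E))$, and $\|PE\|\to0$ as $N\to\infty$. So we can fix $N$ such that
$$
\delta:=2C_0\|PE\|_\omega\le\frac1{2(1+\kappa)} .
$$
The first $N$ indices are treated by induction on the number of them in use, as in Pr\'ager's finite dimensional theorem \cite{Pr}.

Fix a finite sequence of iterations. Let $c(n)$ be the coefficient vector of $f_n$, let $u_n$ be the length of the $n$th step, and put
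$$
\Delta(m,n):=\Big(\sum_{m<l\le n}u_l^2\Big)^{1/2}=\left(\|f_m\|^2-\|f_n\|^2\right)^{1/2}.
$$
Let $R_k$ be the least constant such that $\|c(n)-c(m)\|\le R_k\Delta(m,n)$ whenever the iterations $m+1,\dots,n$ use at most $k$ different indices $i\le N$. It is finite. We must bound $R_N$ in terms of $\Psi$ alone.

Take such $m<n$. Let $S$ be the set of indices $i\le N$ that are used, and put $z:=c(n)-c(m)$ and $\Delta:=\Delta(m,n)$. For any index $i$ that is used, let $l$ and $l'$ be the first and the last iteration at $i$ in $(m,n]$. Then $(Gc(l))_i=(Gc(l'))_i=0$. Hence
$$
|z_i|\le u_l+|(E(c(l')-c(l)))_i|\le u_l+2\max_{m\le j\le n}|(E(c(j)-c(m)))_i| .
$$
The constant $R_k$ applies to all subintervals of $(m,n]$. So Lemma \ref{L3}, after scaling, gives
\be\label{tail}
\|Pz\|\le(1+\delta R_k)\Delta .
\ee
In particular $R_0\le2$.

If $i\in S$, then the intervals $(m,l)$ and $(l',n]$ use at most $k-1$ of the first $N$ indices. Thus $|(Gz)_i|\le\|G\|(2R_{k-1}+1)\Delta$. The vector $z':=z-Pz$ is supported on $S$, and $\<Gz',z'\>=\<Gz,z'\>-\<GPz,z'\>$. Therefore
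$$
\|z'\|\le\kappa\sqrt k\,(2R_{k-1}+1)\Delta+\kappa\|Pz\| .
$$
Together with (\ref{tail}) this yields $R_k\le\kappa\sqrt k(2R_{k-1}+1)+1+\kappa+R_k/2$. Induction on $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
{\bf Sufficiency.} By Theorem \ref{T4} the residuals have a limit. If it is nonzero, then $\sup_i|\<f_n,\psi_i\>|\ge\rho>0$ for large $n$. Then $\|f_n\|^2-\|f_{n+1}\|^2\ge\rho^2t_{n+1}^2$, so $\sum t_n^2<\infty$.

{\bf Necessity.} This part holds for every basis. Let $\sum t_n^2<\infty$, and note that $\mu:=\sup_{i\ne j}|G_{ij}|<1$. Choose a sequence $u\in\ell_2$ such that
$$
(1-\mu)u_n\ge t_nU_n,\qquad U_n:=1+\Big(\|G\|\sum_{k>n}u_k^2\Big)^{1/2}.
$$
To do so, take $u_n=2t_n/(1-\mu)$ for large $n$ and define the remaining terms backwards. Since $\psi_i\to0$ weakly, we can choose $1<i_1<i_2<\dots$ so that the numbers $b_n:=-\sum_{k>n}u_k\<\psi_{i_k},\psi_{i_n}\>$ have arbitrarily small $\ell_2$ norm. Hence there is $h\ne0$ with $\|h\|\le1$ and $\<h,\psi_{i_n}\>=b_n$ for all $n$.

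Put $f_n:=h+\sum_{k>n}u_k\psi_{i_k}$. Then $\<f_{n-1},\psi_{i_n}\>=u_n$. For $i\ne i_n$ we have $t_n|\<f_{n-1},\psi_i\>|\le t_n(\mu u_n+U_n)\le u_n$. Thus $\{f_n\}$ is a realization, and it tends to $h$.
\end{proof}

\section{Some results on the rate of convergence of the WGA($\Psi,t$)}
\label{R}

For $t<1$ the function
$$
\frac{D_p(t)}{K_p}=\max_k\frac{2(1-t)}{k+1}\sum_{j\ge0}(kt)^{p-1}(1-t)^{jp}
$$
is continuous and convex in $p\in[1,2)$. It equals $(1-t)/t$ at $p=1$ and tends to $2(1-t)/(2-t)<1$ as $p\to2$. Hence $p(t)$ is well defined. Moreover, $D_p(t)>K_p$ for $1<p<p(t)$, and $D_p(t)<K_p$ for $p(t)<p<2$. The last inequality is trivial for $t=1$. Throughout this section $q:=2-p$.

\subsection{The upper bound}

\begin{Lemma}\label{L4}
Let $1<p<2$, $R>1$ and $D_p(1/R)\le K_p$. There is an even Lipschitz function $Z$, with $Z(0)=0$ and constant on $[R,\infty)$, such that:

{\rm (a)} $|Z(v)-Z(w)|\le\max(|v-w|,1)^2$ for all $v,w$;

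{\rm (b)} for $U(v):=v^2+Z(v)$, the function $U(v)/v^p$ is nonincreasing and at least $K_p$ on $(0,R]$.
\end{Lemma}

\begin{proof}
Let $\phi(x):=(x+1)x^{1-p}$. Then $\phi'(x)=qx^{-p}(x-x_*)$, where $x_*:=(p-1)/q$. Put
$$
\chi(x):=x^p(K_p-\phi(x))=K_px^p-x^2-x .
$$
The set $\{x>0:\chi(x)\ge0\}$ is a segment $[x_0,x_1]$ containing $x_*$. Since $\chi\le0$ at the integers, this segment lies in $[k,k+1]$, where $k:=\lfloor x_*\rfloor$. The function $\chi$ decreases on $[x_1,\infty)$, and
\be\label{chi}
\chi'(x)=p\chi(x)/x+q(x_*-x).
\ee

We claim that $|\chi'|\le1$ on $[x_0,x_1]$. If $k\ge1$, then $q\le1/2$. Integrating $\phi'$ from $x_*$ to the nearest integer gives $K_p-\phi(x_*)\le qk^{-p}/8$. Thus
\be\label{chi2}
0\le p\chi(x)/x\le q/2\quad\text{on }[x_0,x_1],
\ee
and the claim follows from (\ref{chi}). If $k=0$, then $p<3/2$ and $K_p=2$. In this case $\chi'(x)+1=2(px^{p-1}-x)$, and for $0<x\le1$
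$$
0\le px^{p-1}-x\le p(2-p)+(p(p-1)-1)x\le1 .
$$

Let $b(v):=\sum_{j\ge0}\max(\chi(v+j),0)$ for $v\ge0$. At most one term is nonzero. So $b$ is $1$-Lipschitz, $b(0)=0$, $b\ge\chi$, and $b(v+1)\le b(v)$. Define
$$
Z_0(v):=\begin{cases}v+b(v),&0\le v\le x_1,\\ v+\chi(v),&v\ge x_1,\end{cases}\qquad Z(v):=Z_0(\min(|v|,R)).
$$

The function $(v^2+Z_0(v))/v^p$ equals $K_p$ on $[x_0,\infty)$. On $(0,x_0)$ its derivative is almost everywhere at most $v^{-p}(q(v-x_*)+b'(v))$. This is negative if $b'(v)=0$. Otherwise $b'(v)=\chi'(v+j)$ with $j\ge1$ and $v+j\in[x_0,x_1]$. Then $k\ge1$, and by (\ref{chi}) and (\ref{chi2}) the bracket is at most $q/2-qj<0$. This proves (b).

For (a) it suffices to consider $0\le w<v\le R$. Put $u:=v-w$. If $w\le x_1$, then
$$
Z_0(v)-Z_0(w)\le u+b(v)-b(w+1)\le u+|u-1|\le\max(u,1)^2 .
$$
If $w\ge x_1$, then $Z_0(v)-Z_0(w)\le u\le\max(u,1)^2$.

In the opposite inequality we may assume that $w\ge x_1$, because $Z_0$ is nondecreasing on $[0,x_1]$. So we must show that
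\be\label{down}
v^2-w^2-\max(u,1)^2\le K_p(v^p-w^p).
\ee
Let $\sigma:=1/R$ and $D:=\sigma^qD_p(\sigma)$. For $0\le y\le1$ we have
\be\label{down2}
1-y^2-\max(1-y,\sigma)^2\le D(1-y^p).
\ee
Indeed, equality holds at $y=1-\sigma$. For $y\le1-\sigma$, note that $(1-y^p)/(1-y)$ is positive and concave, so $2y(1-y)/(1-y^p)$ increases. For $y\ge1-\sigma$, the function $y^2-Dy^p$ increases, because $1-(1-\sigma)^p\ge p\sigma(1-\sigma)^{p-1}$.

Now take $y=w/v$. Since $1/v\ge\sigma$, inequality (\ref{down2}) bounds the left side of (\ref{down}) by
$$
v^2D(1-y^p)=(\sigma v)^qD_p(\sigma)(v^p-w^p)\le K_p(v^p-w^p).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(i)]
Choose $p\in(p(t),2)$ with $1/p-1/2>\al$. Then choose $R>1/t$ with $D_p(1/R)\le K_p$, and take $Z,U$ from Lemma \ref{L4}. The constants below depend only on $t,p,R$. For $c\in\ell_1$ and $h>0$ set
$$
\Phi(c,h):=h^{-q}\Big(\|c\|_G^2+h^2\sum_iZ(c_i/h)\Big)=h^p\sum_iU(c_i/h)+h^{-q}\<Ec,c\>,
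$$
where $E=E_\Psi$. By (b), $U(v)\ge\min(1,K_pR^{-q})v^2$ for all $v$. Hence for small $\e$
\be\label{Phi}
\|c\|_2^2\le Ch^q\Phi(c,h).
\ee

An iteration with a step of length $u\ge h$ decreases $\|c\|_G^2$ by $u^2$. By (a), it does not increase $\Phi(c,h)$.

Next fix $c$ and let $h\ge t\|Gc\|_\infty$ vary. With $v_i:=c_i/h$ we have, for almost all $h$,
$$
-h\,\partial_h\Phi=h^p\sum_i\big(v_iU'(v_i)-pU(v_i)\big)+qh^{-q}\<Ec,c\> .
$$
The terms with $|v_i|\le R$ are nonpositive by (b), and the others are at most $2v_i^2$. If $|v_i|>R$, then $|(Ec)_i|\ge|c_i|-h/t\ge(1-1/(Rt))|c_i|$. Consequently
$$
-h\,\partial_h\Phi\le C\e h^{-q}\|c\|_2^2\le C_1\e\,\Phi .
$$
So $h^{C_1\e}\Phi(c,h)$ does not increase when $h$ decreases within this range.

Let $c(n)$ be the coefficient vector of $f_n$, which we may assume nonzero. Put $h_{-1}:=t$ and $h_n:=\min(h_{n-1},t\|Gc(n)\|_\infty)$. At the vector $c(n)$ we lower $h$ from $h_{n-1}$ to $h_n$ and then make the next iteration, whose step has length at least $h_n$. Neither operation increases $h^{C_1\e}\Phi$. Initially $\Phi\le C$, because $\|c(0)\|_1\le1$.

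With $p':=p+C_1\e<2$, inequality (\ref{Phi}) now gives $\|f_n\|^2\le Ch_n^{2-p'}$. Thus $a_n:=\|f_n\|^2$ satisfies
$$
a_{n+1}\le a_n-h_n^2\le a_n-C^{-1}a_n^{2/(2-p')} .
$$
It follows that $a_n^{-p'/(2-p')}$ grows at least linearly, that is, $\|f_n\|\le Cn^{1/2-1/p'}$. For small $\e$ we have $1/p'-1/2\ge\al$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
For $\al>1/2$ an orthonormal basis and coefficients proportional to $i^{-\al-1/2}$ give an example. So let $t<1/2$ and $1<p<p(t)$. It suffices to obtain $\inf_m m^{1/p-1/2}\|f_m\|>0$. We first prescribe all the iterations and then construct a Gram matrix that produces them exactly.

{\bf The history of one coordinate.} Let $k$ attain the minimum in $K_p$. The inequality $D_p(t)>K_p$ means that
\be\label{gain}
t(1-t)\sum_{j\ge0}\big(kt(1-t)^j\big)^p>t^2k(k+1)/2 .
\ee
We check that $kt<1$. Otherwise $k>2$, and $(k+1)k^{1-p}\le k(k-1)^{1-p}$ gives $q\le1/k\le t$. Since $1-(1-t)^p\ge pt(1-t/2)$, we would get $k^{p-1}D_p(t)\le k(1-t)/(1-t/2)^2\le k$. This contradicts $D_p(t)>K_p$.

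Choose $t'\in(t,1/2)$ so that $kt'<1$ and (\ref{gain}) holds for $t'$. For a large $J$ define
$$
w_j:=jt'\ \ (0\le j\le k),\qquad w_j:=(1-t')w_{j-1}\ \ (k<j<J),\qquad w_J:=0 .
$$
For $\theta\in(3/4,1)$ put $n_j:=j$ if $1\le j\le k$. If $j>k$, let $n_j$ be the largest integer with $\theta^{n_j}\ge w_{j-1}$. Take $J$ large and then $\theta$ close to $1$. Then $n_1<\dots<n_J$, $t'':=\theta t'>t$, and
\be\label{hist}
w_{j-1},w_j\le\theta^{n_j},\qquad|w_j-w_{j-1}|\ge t''\theta^{n_j}.
\ee
Moreover, by (\ref{gain}) for $t'$,
$$
S:=\sum_{j=1}^J\theta^{-qn_j}(w_{j-1}-w_j)w_j>0 .
$$
From now on, $C$ and the constants in $\asymp$ depend only on these data.

Let $\delta>0$ be small. Apply Lemma \ref{L1} with unit weights, $k_1=1$, a large $k_2$, and a much larger $L$. We obtain
$$
\|T\|,\ \|g\|_*,\ 1/L\le\delta,\qquad-\delta\le g\le1+\delta .
$$
Finally take a large $N\ge L^2$ and put $N_a:=N\theta^{-pa}$.

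{\bf Groups and rounds.} The indices are divided into finite {\it groups}, and the iterations into {\it rounds} $a=1,2,\dots$. Between rounds the coefficient vector is constant on each group. For each integer $b\ge-n_J$ there is a group $X_b$, whose cardinality is the least multiple of $L^J$ not smaller than $N_b$. In round $b+n_j$ its value changes from $\theta^bw_{j-1}$ to $\theta^bw_j$. Uniformly in $a\ge0$, as $N\to\infty$,
$$
S_a:=\sum_{j=1}^J|X_{a-n_j}|\,\theta^{2(a-n_j)}(w_{j-1}-w_j)w_j=(S+o(1))N_a\theta^{2a}.
$$
So for large $N$ we can choose a multiple $m_a\asymp N_a$ of $L$ and a number $\rho_a\in[\theta^a/2,3\theta^a/4]$ with $2m_a\rho_a^2=S_a$. For $a\ge0$ we add two groups $Y_a^+,Y_a^-$ of cardinality $m_a$. Their value changes from $0$ to $\rho_a$ in round $a$ and back to $0$ in round $a+1$. The initial vector is the result of the changes assigned to the rounds $a\le0$. It has finite support.

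Call the groups $X_{a-n_j}$, $1\le j\le J$, and $Y_a^\pm$ {\it active} in round $a$. Equip each group with independent, uniformly distributed {\it labels} taking values in $\Z_L$, one label for each round in which it is active. Round $a$ has three phases.

1) The coordinates of $Y_{a-1}^+$ are set to zero, in batches of $L$ coordinates with distinct labels.

2) For $l=1,\dots,L$, the coordinates of the active groups whose label for this round equals $l$ receive their new values. This is done group by group, with $Y_a^+$ and $Y_a^-$ last, in this order.

3) The coordinates of $Y_{a-1}^-$ are set to zero, again in batches.

By (\ref{hist}), throughout round $a$ all coordinates lie in $[0,\theta^a]$ and all changes have length at least $t''\theta^a$.

{\bf The matrix.} Fix $a\ge1$. For vectors indexed by the active groups $X$ define $[x,x']:=L^{-1}\sum_X|X|x_Xx'_X$. For $z\in\R^L$ let $x\otimes z$ equal $x_Xz(l)$ at the indices of $X$ with label $l$, and zero outside the active groups. Then $\<x\otimes z,x'\otimes z'\>=[x,x']\<z,z'\>$.

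Let $u+v$ and $v$ be the vectors of old and new values of the active groups. The relation $2m_a\rho_a^2=S_a$ says that $[u,v]=0$. The operator
$$
Bx:=\frac{[u,x]v-[v,x]u}{[u,u]}
$$
is antisymmetric for $[\cdot,\cdot]$, has zero diagonal, and satisfies $Bu=v$ and $\|B\|\le C$. Extend the symmetric operator $B\otimes T$ by zero on the orthogonal complement of the vectors $x\otimes z$. Put
$$
\pi_a:=-v\otimes g,\qquad d_a:=\frac{\one_{Y_{a-1}^-}-\one_{Y_{a-1}^+}}{m_{a-1}\rho_{a-1}},
$$
$$
E_ay:=(B\otimes T)y+\<y,d_a\>\pi_a+\<y,\pi_a\>d_a,\qquad E:=\sum_{a\ge1}E_a .
$$
We have $\|E_a\|\le C\delta$, and the entries of $E_a$ are at most $C\delta L/N_a$ in absolute value. If $|a-a'|>n_J$, then $E_a$ and $E_{a'}$ involve disjoint sets of indices. Hence $\|E\|\le C\delta$, which is at most $\min(\e,1/2)$ for small $\delta$. The entries of $E$ vanish on $X\times X$ for every group $X$. Let $G:=I+E$.

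Call a vector $y$ of round $a$ {\it regular} if it occurs after a whole number of batches in phase 1 or 3, or after a whole number of labels in phase 2. Let $l$ be the number of labels completed. For $a'\ne a$, on each group active in round $a'$, the mean of $y$ over a level set of the label of round $a'$ is the same for all level sets. Also $\<y,d_{a'}\>=0$. Since $T\one=0$ and $g$ has mean zero, $E_{a'}y=0$. Further, $\<y,\pi_a\>=0$ because $[u,v]=0$. So (\ref{T}) gives
\be\label{reg}
Ey=-\xi\,v\otimes g(\cdot-l),\qquad\xi:=\<y,d_a\>\in[0,1],
\ee
and $\xi=1$ in phase 2.

{\bf The changes are iterations.} Coordinates of one group do not interact. So it suffices to compute $Gy$ at the moment when we pass to a new group. At the beginning of phases 1 and 3, (\ref{reg}) shows that $Gy=y$ on $Y_{a-1}^\pm$, as required.

In phase 2, suppose that we pass to the indices of a group $X$ with label $l$. The current vector is $y-u'\otimes e_l$. Here $y$ is regular with $l-1$ labels completed, and $u'$ is the restriction of $u$ to the groups that precede $X$. At these indices $Gy=u_X+v_X-v_Xg(1)=u_X$.

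It remains to see that $E(u'\otimes e_l)$ vanishes there. For $E_a$ this holds because $T$ has zero diagonal. By independence of the labels, all other terms vanish except possibly $\<u'\otimes e_l,d_{a+1}\>\pi_{a+1}$. Its coefficient is nonzero only if $X=Y_a^-$, and $\pi_{a+1}$ is zero on this group.

{\bf The iterations are admissible.} Any vector $y$ of round $a$ differs from a regular one in at most $CN_a/L$ coordinates, by at most $\theta^a$ in each. By the bound on the entries, each coordinate of $Ey$ differs from that of (\ref{reg}) by at most $C\delta\theta^a$. The coordinates of $y$ lie in $[0,\theta^a]$, and those of (\ref{reg}) lie in $[-(1+\delta)\theta^a,\delta\theta^a]$. Hence $\|Gy\|_\infty\le(1+C\delta)\theta^a$. For small $\delta$ we have $t(1+C\delta)\le t''$, so we have a realization of the WGA($\Psi,t$).

The number of iterations in the first $a$ rounds is $\asymp N\theta^{-pa}$. After them the squared norm of the residual is at least $m_a\rho_a^2\asymp N\theta^{(2-p)a}$. Since $\|f_m\|$ is nonincreasing, $\inf_mm^{1/p-1/2}\|f_m\|>0$.
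\end{proof}

\section{Discussion}
\label{D}

{\bf Three ways to measure a perturbation.} Each of the three conditions in Theorem \ref{T0} is the criterion for convergence on $A_1(\Psi)$ for all bases $\Psi$ of a natural class.

Suppose first that $\mu:=\sup_i\sum_j|(E_\Psi)_{ij}|<1$. An iteration with a step of length $u$ decreases $\|Gc\|_1$ by at least $(1-\mu)u$. So for $f\in A_1(\Psi)$ the steps are summable, and $\sum t_k=\infty$ forces the limit to be zero. The class contains the orthonormal bases, so this condition is also necessary.

For the class $\|E_\Psi\|_\omega<\infty$ the criterion is $\sum t_k^2=\infty$. It is sufficient by Theorem \ref{T2}. If it fails, take $N$ large, $\psi_n=e_n$ for $n\ge1$, and a unit vector $\psi_0=\sigma e_0+\sum_{n>N}t_ne_n$ with $\sigma>0$. Then $E_\Psi$ has rank at most two. For $f=\psi_0+\dots+\psi_N$ the choice $\varphi_n=\psi_n$ is admissible, and $f_n\to\sigma e_0$.

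For the class $\|E_\Psi\|\le\e$ the criterion is (\ref{crit}), by Theorem \ref{T1}. In contrast, the Weak Thresholding Greedy Algorithm, which coincides with the WGA for an orthonormal basis, keeps the criterion $\sum t_k=\infty$ for every basis \cite[Section 4]{ST}.

{\bf Consecutive projections.} An iteration at $i$ is the orthogonal projection onto the hyperplane $\psi_i^\perp$. The residuals in the proof of Theorem \ref{T2}(ii) are not a Cauchy sequence. Together with Theorem \ref{T4}, this gives the following statement for nonincreasing positive $\{\delta_k\}$. Consecutive projections onto these hyperplanes converge in norm, for every order, every starting point and every basis with $s_k(E_\Psi)\le\delta_k$, if and only if $\sum\delta_k/k<\infty$.

{\bf Small weakness parameter.} For $p=2-\kappa t$ with fixed $\kappa>0$, expansion at $t=0$ gives
$$
\ln\frac{D_p(t)}{K_p}=t\Big(\kappa\ln\kappa-\frac{\kappa+1}2\Big)+O(t^2).
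$$
Hence $\al(t)/t\to\kappa_0/4=0.523\dots$, where $2\kappa_0\ln\kappa_0=\kappa_0+1$. The exponent $t/(4+2t)$ is valid for all dictionaries. So for small $t$, being almost orthonormal improves the exponent only by a bounded factor.

{\bf Open problems.} For $s_k(E_\Psi)\le\e(1+\ln k)^{-\beta}$, Theorem \ref{T2} gives the criterion $\sum t_k^2=\infty$ if $\beta>1$ and the criterion (\ref{crit}) if $\beta<1$. For $\beta=1$ it shows only that the first condition is not sufficient, and we do not know the criterion. Also, Theorem \ref{T3} concerns the limit $\e\to0$. The exact exponent for a fixed $\e$ remains to be found.

\end{document}
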